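\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks[3]
\begin{document}

\begin{frontmatter}
\title{Minimax rates and feasible inference for the spot volatility under one-sided microstructure noise and highly active jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spot volatility of an It\^o semimartingale which is observed with one-sided noise of tail index $\beta\in(0,1]$. We determine the exact minimax rate for every volatility regularity $\alpha\in(0,1]$ and every jump activity $r<2$. It is attained by a new estimator which compares the quotes that follow a local record at two lags. The estimator satisfies a feasible stable central limit theorem. This holds at the minimax rate for the local mean of the squared volatility, and at every slower rate for its spot value. No bias correction is needed, and the noise distribution is unknown apart from $\beta$. The rate changes its form at $r=(2+2\alpha)/(1+2\alpha)$ and, above this value, at $\beta=1/2$. For small $\beta$ and large $r$ it is the same as without noise.
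\end{abstract}

\begin{keyword}
infinite variation jumps\sep limit order book\sep minimax rate\sep one-sided noise\sep spot volatility
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Best ask quotes in a limit order book lie above the efficient price, so that their microstructure noise is one-sided. Bibinger, Jirak and Rei\ss{} \cite{BJR} showed that this helps the statistician. If the distribution function $F$ of the noise is asymptotically linear at zero, the optimal rate for the integrated volatility from $n$ quotes is $n^{-1/3}$, compared with $n^{-1/4}$ under regular noise.

The closest earlier work is that of Bibinger \cite{B}, who estimates the spot volatility $\sigma_\tau^2$ from squared differences of block minima. For a volatility of regularity $\alpha$, he proves stable central limit theorems at rates which miss $n^{-2\alpha/(3+6\alpha)}$ by an arbitrarily small power of $n$. They are centred at a value $\Psi_n(\sigma^2_\tau)$, where $\Psi_n$ depends on $F$ and is computed by simulation from a specified noise law. The activity index of the price jumps has to be smaller than
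\[r_\alpha=\frac{2+2\alpha}{1+2\alpha}\,.\]
Uniform consistency and jump tests were added in \cite{BHR}. Recently, Bibinger, Gr\"uber and Jirak \cite{BGJ} proposed the model $F(x)\sim\eta x^\beta$, with gamma noise as the leading example, and found that $\beta$ is typically below one in NASDAQ data. They leave the theory of volatility estimation in this model open.

We improve the central limit theorems of \cite{B} by means of a different estimator. Under the assumptions made there, we remove both the function $\Psi_n$ and the loss in the rate. The result extends to $r=r_\alpha$ and to all $\beta\in(0,1]$. If the noise has a non-increasing density, it extends further to all jump activities $r<2$. We prove matching lower bounds throughout. For instance, for $\beta=1$ and a semimartingale volatility, $\alpha=1/2$, the minimax rate is
\[n^{-1/6}\quad\text{for }r\le 3/2\,,\qquad n^{-\frac{7(2-r)}{3(13-4r)}}\quad\text{for }3/2<r<2\,.\]
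Hence the threshold $r_\alpha$ is sharp. Beyond it, the rate is polynomially faster than $n^{-(2-r)/3}$, the order of the variance of those jumps which are smaller than the resolution $n^{-1/3}$ of block minima. The gain comes from rare pairs of quotes which are close in time and which both lie very close to the efficient price.

Several ingredients are known in other settings. Block minima and their limit law are from \cite{BJR}. The comparison of two time scales to cancel noise is familiar from \cite{ZMA}, martingale estimating functions from \cite{BS}, and bounded smooth transforms of returns under infinite variation jumps from \cite{JT}. In the lower bound we reveal the efficient price at some times, as in \cite{BJR}, and we imitate a Brownian component by small jumps, as Jacod and Rei\ss{} \cite{JR} did without noise. The main new step there is a sharp bound on the Fisher information that one-sided noise leaves about such a perturbation. We impose no structure on the small jumps. If they are stable-like and there is no noise, their effect can be estimated and removed, see \cite{JT,BFZ}.

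Section \ref{sec:2} states the model, Section \ref{sec:3} defines the estimator and Section \ref{sec:4} contains the results. They are proved in Section \ref{sec:5}.

\section{Model with one-sided noise and assumptions}\label{sec:2}
On a filtered space $(\Omega^X,\mathcal F^X,(\mathcal F^X_t),\P^X)$, the efficient log-price is
\begin{align*}
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s&+\int_0^t\!\int_\R\delta(s,z)\1_{\{|\delta(s,z)|\le1\}}(\mu-\nu)(ds,dz)\\
&+\int_0^t\!\int_\R\delta(s,z)\1_{\{|\delta(s,z)|>1\}}\,\mu(ds,dz)\,.
\end{align*}
Here $W$ is a standard Brownian motion, $\delta$ is predictable, and $\mu$ is a Poisson random measure with compensator $\nu=ds\otimes\lambda(dz)$, where $\lambda$ is $\sigma$-finite. We observe
\[Y_i=X_{i/n}+\epsilon_i\,,\qquad i=0,\dots,n\,.\]

\begin{assumption}\label{A1}
The processes $a$ and $\sigma$ are locally bounded, and $\inf_{t\le1}\sigma_t>0$ almost surely. There are $\alpha,C_\sigma>0$ with
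\begin{equation}\label{vola}\E[(\sigma_t-\sigma_s)^2]\le C_\sigma|t-s|^{2\alpha}\,,\qquad s,t\in[0,1]\,.\end{equation}
\end{assumption}
\begin{assumption}\label{A2}
There are $r\in[0,2)$ and a deterministic function $\gamma\ge0$ with $\int(\gamma^r\wedge1)\,d\lambda<\infty$, such that $\sup_z|\delta(t,z)|/\gamma(z)$ is locally bounded.
\end{assumption}
\begin{assumption}\label{A3}
The $\epsilon_i\ge0$ are i.i.d.\ and independent of $\mathcal F^X$. For some $\eta>0$ and $\beta\in(0,1]$, their distribution function satisfies $F(x)=\eta x^\beta(1+o(1))$ as $x\downarrow0$.
\end{assumption}
For $\beta=1$ these are the assumptions of \cite{B}. They allow for leverage, rough volatility and volatility jumps. The next condition is used only when $r>r_\alpha$.
\begin{assumption}\label{A4}
The function $F$ is concave on $[0,\infty)$.
\end{assumption}
It holds for exponential, uniform and shifted Pareto noise, and for gamma noise with shape $\beta\le1$. We fix $\tau\in(0,1]$. By \eqref{vola}, a left limit $\sigma_{\tau-}$ equals $\sigma_\tau$ almost surely, so we do not distinguish the two.

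For $M\ge2$, let $\mathcal S(\alpha,r,M)$ be the class of all such processes $X$ with
\[|a|\le M,\quad M^{-1}\le\sigma\le M,\quad C_\sigma\le M,\quad |\delta|\le\gamma,\quad \int(\gamma^r\wedge1)\,d\lambda\le M\,.\]

\section{Construction of the estimator}\label{sec:3}
Choose integers $K_n$, $\ell_n\sim\theta n^{\beta/(2+\beta)}$ with any $\theta>0$, and $1\le q_n\le\ell_n$. Put
\[h_n=\ell_n/n\,,\qquad b_n=\sqrt{q_n/n}\,,\qquad \rho_n=b_n/\sqrt{h_n}\le 1\,.\]
We use $K_n$ blocks of $4\ell_n$ quotes before time $\tau$. Their end points are $t_k=i_k/n$, where $i_k=\lceil n\tau\rceil-1-4(K_n+1-k)\ell_n$ and $1\le k\le K_n+1$. In block $k$ we take the minimum over the first quarter and wait, during the second quarter, for a quote which undercuts it:
\[m_k=\min\{Y_i:i_k<i\le i_k+\ell_n\}\,,\qquad I_k=\inf\{i:\ i_k+\ell_n<i\le i_k+2\ell_n,\ Y_i<m_k\}\,,\]
with $\inf\emptyset=\infty$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For $c\ge0$ define
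\begin{equation}\label{Gk}
G_k(c)=\1_{\{I_k<\infty\}}\sum_{j=1}^{q_n}\Big[\varphi_{1+c}\Big(\frac{Y_{I_k+j}-Y_{I_k}}{b_n}\Big)-\varphi_1\Big(\frac{Y_{I_k+j+q_n}-Y_{I_k}}{b_n}\Big)\Big]
\end{equation}
and $G=\sum_{k=1}^{K_n}G_k$. The estimator and its estimated variance are
\begin{equation}\label{est}
\hat\sigma^2_\tau=\inf\{c\ge0:G(c)\le0\}\,,\qquad \hat V_n=\frac{\sum_{k=1}^{K_n}G_k(\hat\sigma_\tau^2)^2}{G'(\hat\sigma^2_\tau)^2}\,.
\end{equation}

To see the idea, let $X=\sigma W$. The index $I_k$ is a stopping time. Given the past up to $I_k$, the second argument in \eqref{Gk} therefore has the law of the first one plus an independent $\mathcal N(0,\sigma^2)$ variable. Hence $\E[G_k(\sigma^2)]=0$ exactly, whatever $F$ is. The choice of $I_k$ ensures that $Y_{I_k}$ is close to the boundary, which makes the equation informative. The estimator looks at price movements of size $b_n$. A smaller $b_n$ reduces the effect of small jumps and increases the variance.

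\section{Asymptotic results}\label{sec:4}
We write $x_n\lesssim y_n$ for $x_n=\mathcal O(y_n)$, and $\asymp$ if this holds in both directions. Put $\kappa=(1+4\beta)\vee(2+2\beta)$. The information in one block will turn out to be of order $\mathcal I(\rho_n)$, where
\[\mathcal I(\rho)=\frac{\rho^{2+2\beta}}{Z(\rho)}\,,\qquad Z(\rho)=\int_0^{1/\rho}(1+x)^{2\beta-2}\,dx\,,\qquad 0<\rho\le1\,.\]
Thus $\mathcal I(\rho)\asymp\rho^\kappa$ for $\beta\ne1/2$, and $\mathcal I(\rho)\asymp\rho^3/\log(1+1/\rho)$ for $\beta=1/2$. Let $L_n=\log n$ if $\beta=1/2$, and $L_n=1$ otherwise, and set
\[b_n^*=\Big(L_n\,n^{-\frac{2+\kappa}{2+\beta}}\Big)^{\frac1{\kappa+(2-r)(2+1/\alpha)}}\,.\]
The rate $w_n$ and the lag $q_n$ are defined by
\begin{equation}\label{rate}
\begin{aligned}
&\text{Case I, }r\le r_\alpha:&&w_n=n^{-\frac{2\alpha}{(2+\beta)(1+2\alpha)}}\,,&&q_n=\ell_n\,;\\
&\text{Case II, }r>r_\alpha:&&w_n=\big(b_n^*\vee n^{-1/2}\big)^{2-r}\,,&&q_n=\lceil n(b_n^*)^2\rceil\,.
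\end{aligned}
\end{equation}
Finally, put $R_n=\sqrt{K_n\,\mathcal I(\rho_n)}$ and $\bar\sigma_n^2=K_n^{-1}\sum_{k=1}^{K_n}\sigma^2_{t_k}$.

\begin{theorem}[Stable central limit theorem]\label{T1}
Grant Assumptions \ref{A1}--\ref{A3}, and in Case II also Assumption \ref{A4}. Choose $q_n$ as in \eqref{rate}, and $K_n$ such that $R_n\to\infty$ and $R_nw_n=\mathcal O(1)$. Then, $\mathcal F^X$-stably,
\begin{equation}\label{clt}
R_n\big(\hat\sigma^2_\tau-\bar\sigma^2_n\big)\stackrel{st}{\longrightarrow}\mathcal N\big(0,V(\sigma_\tau)\big)\,.
\end{equation}
The function $V$, given in \eqref{V}, is positive and continuous, and depends on $F$ only through $\eta$ and $\beta$. If $R_nw_n\to0$, however slowly, then \eqref{clt} holds with $\sigma_\tau^2$ in place of $\bar\sigma^2_n$.
\end{theorem}

\begin{proposition}[Feasible central limit theorem]\label{P2}
In the setting of Theorem \ref{T1}, $R_n^2\hat V_n\to V(\sigma_\tau)$ in probability. In particular, if $R_nw_n\to0$, then
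\[\hat V_n^{-1/2}\big(\hat\sigma_\tau^2-\sigma_\tau^2\big)\stackrel{d}{\longrightarrow}\mathcal N(0,1)\,.\]
\end{proposition}
Confidence intervals thus require no model for the noise and no estimate of $\eta$.

\begin{theorem}[Minimax rate]\label{T3}
Let $\alpha,\beta\in(0,1]$, $r\in[0,2)$ and $M\ge2$.
\begin{enumerate}
\item[(i)] If $F$ and $q_n$ are as in Theorem \ref{T1} and $R_n\asymp w_n^{-1}$, then
\[\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal S(\alpha,r,M)}\P\big(|\hat\sigma_\tau^2-\sigma_\tau^2|>xw_n\big)=0\,.\]
\item[(ii)] If $F$ is a known gamma distribution with shape $\beta$, there is $x>0$ such that
\[\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\sup_{\mathcal S(\alpha,r,M)}\P\big(|\tilde\sigma^2-\sigma_\tau^2|\ge xw_n\big)\ge\tfrac14\,,\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The exponent $-\log w_n/\log n$ for $\alpha=1/2$.}\label{tab}
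\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
&$r\le3/2$&$3/2<r<2$\\\midrule
$\beta=1$&$\frac16$&$\frac{7(2-r)}{3(13-4r)}$\\
$1/2<\beta<1$&$\frac1{4+2\beta}$&$\frac{(3+4\beta)(2-r)}{(2+\beta)(9+4\beta-4r)}\wedge\frac{2-r}2$\\
$\beta<1/2$&$\frac1{4+2\beta}$&$\frac{2-r}{5+\beta-2r}\wedge\frac{2-r}2$\\\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} shows the rates for $\alpha=1/2$. In Case I the lower bound already holds for continuous $X$. When $w_n=n^{-(2-r)/2}$ it holds even without noise, so that the noise does not affect the rate. For $\alpha=1/2$ and $\beta<1/2$ this happens when $r\ge(3+\beta)/2$. The lower bound of \cite{JR}, which is built from L\'evy processes, is smaller by a logarithmic factor. Our construction uses state-dependent jumps, which Assumption \ref{A2} permits.

\begin{remark}
The tuning depends on $\alpha$, $r$ and $\beta$, and we do not address adaptation to these indices. We also make no claim of optimality for the constant $V$. At the exact rate, $\bar\sigma_n^2-\sigma_\tau^2$ can be of the same order as the statistical error, and Assumption \ref{A1} says nothing about its law. This is the reason for the centring in \eqref{clt}.
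\end{remark}

\section{Proofs}\label{sec:5}
We mostly drop the index $n$. Constants $C$ may change from line to line, and $dx^\beta$ stands for $\beta x^{\beta-1}dx$.

\subsection{A positivity lemma}
The following fact will show that $G$ is asymptotically strictly decreasing.
\begin{lem}\label{pos}
For $v>0$ and $0<y\le\infty$, we have $\ -\int_0^y\int_0^\infty\varphi_v''(x'-x)\,dx'^\beta\,dx^\beta>0$.
\end{lem}
\begin{proof}
Let $y<\infty$. Insert $-\varphi_v''(z)=\pi^{-1}\int_0^\infty u^2e^{-vu^2/2}\cos(uz)\,du$ and a factor $e^{-\varepsilon x'}$, and let $\varepsilon\downarrow0$. The expression becomes
\[\frac{\beta\,\Gamma(\beta+1)}\pi\int_0^\infty u^{2-2\beta}e^{-vu^2/2}J(uy)\,du\,,\qquad J(z)=\int_0^z\cos(x-\pi\beta/2)\,x^{\beta-1}dx\,.\]
Cauchy's theorem on the vertical half-strip above $[0,z]$ gives
\[J(z)=\Gamma(\beta)-\operatorname{Re}\Big[\mathrm ie^{\mathrm i(z-\pi\beta/2)}\int_0^\infty e^{-s}(z+\mathrm is)^{\beta-1}ds\Big]\,.\]
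Since $|z+\mathrm is|^{\beta-1}\le s^{\beta-1}$, we have $0\le J\le2\Gamma(\beta)$. Moreover, $J(z)>0$ for small $z>0$. This settles $y<\infty$. As $y\to\infty$, the contribution of the real part vanishes, by dominated convergence if $\beta<1$ and by the Riemann--Lebesgue lemma if $\beta=1$. The positive contribution of $\Gamma(\beta)$ remains.
\end{proof}

\subsection{Asymptotics of the estimator}
\subsubsection{Proof of Theorem \ref{T1}}
\noindent\textbf{Step 1: Reductions.}
Put $\bar r=r\vee r_\alpha\in(1,2)$ and $T=4Kh$. In Case I, $\rho=1$. In Case II, $\rho\to0$ polynomially, and either $q\to\infty$ or $q=1$ eventually. From \eqref{rate},
\begin{equation}\label{tune}
b^{2-\bar r}\asymp w_n\,,\qquad h\lesssim w_n^{2+1/\alpha}\,\mathcal I(\rho)\,,\quad\text{with $\asymp$ if }q\to\infty\,.
\end{equation}
Since $K=R^2/\mathcal I(\rho)$, it follows that
\begin{equation}\label{window}
RT^\alpha\lesssim(Rw_n)^{1+2\alpha}\lesssim1\,,\qquad T\to0\,,\qquad K\to\infty\,.
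\end{equation}

Replace $a$, $\sigma$ and $\delta$ by $(a\wedge M)\vee(-M)$, $(\sigma\wedge M)\vee M^{-1}$ and $\delta\1_{\{|\delta|\le M\gamma\}}$. This preserves \eqref{vola}, and leaves $X$ unchanged with a probability that tends to one as $M\to\infty$. We may thus assume $X\in\mathcal S(\alpha,r,M)$ for some $M$. With probability $1-\mathcal O(T)$, $\mu$ has no atom in $[t_1,\tau]\times\{\gamma>1\}$, and the compensation on this set is a bounded drift. So we also assume that $\gamma\le1$ and that all jumps are compensated. Let
\[\Theta(b)=\int\gamma\,(\gamma\wedge b)\,d\lambda\le Mb^{2-\bar r}\,.\]
By dominated convergence, $\Theta(b)=o(b^{2-\bar r})$. With \eqref{tune} and \eqref{window} this gives
\begin{equation}\label{small}
R\,\big(b+h^\alpha+\Theta(b)\big)\to0\,.
\end{equation}

Let $\epsilon_k^*$ be the smallest noise variable in the first quarter of block $k$. We redefine $m_k=-\infty$ if $\epsilon_k^*>1$. This changes some $G_k$ with probability at most $n(1-F(1))^\ell\to0$. With $\osc_k$ the oscillation over $[t_k,t_{k+1}]$, put
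\[S=S_k=1+h^{-1/2}\big(\osc_kX+(\epsilon_k^*\wedge1)\big)\,.\]
Note that $\eta\ell h^{\beta/2}\to\bar\eta:=\eta\theta^{1+\beta/2}$. Hence $\P(\epsilon^*_k\wedge1>x\sqrt h)\le\exp(-x^\beta/C)$ for all $x>0$.

Let $\E_k$ be the conditional expectation given $\mathcal G_{t_k}$, where $\mathcal G_t=\mathcal F^X_t\vee\sigma(\epsilon_i:i\le nt)$. The process $X$ keeps its characteristics in this filtration, and $G_k$ is $\mathcal G_{t_{k+1}}$-measurable. From now on $c$ ranges over $[0,M^2+1]$. We write
\[c_k=\sigma^2_{t_k}\,,\qquad s_n=\rho^{2+2\beta}\,,\qquad v_n=s_nZ(\rho)\,,\qquad\text{so that }\sqrt{Kv_n}=Ks_n/R\,.\]

\medskip\noindent\textbf{Step 2: Moment bounds.}
Let $F_b(x)=F(bx)/(\eta b^\beta)$ and $H\psi(z)=\int\psi(z+x)\,F_b(dx)$. Then
\[F_b(x)\to x^\beta,\quad F_b(x)\le Cx^\beta,\quad \E[\psi(z+\epsilon_1/b)]=\eta b^\beta H\psi(z),\quad \ell q(\eta b^\beta)^2\sim\bar\eta^2s_n\,.\]
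For $i$ in the second quarter of block $k$, put
\[y_i=(m_k-X_{i/n})/\sqrt h\le S\,,\qquad\chi_i(u)=(X_{(i+qu)/n}-X_{i/n})/b\,,\quad u\in[0,2]\,.\]
We have $\{I_k=i\}=\{I_k\ge i,\ \epsilon_i/b<y_i/\rho\}$. Integrating over $\epsilon_i$ gives, for every non-negative or bounded random function $\Phi$ that is measurable with respect to $\mathcal F^X\vee\mathcal G_{t_k}$,
\begin{equation}\label{key}
\E_k\big[\1_{\{I_k=i\}}\Phi(\epsilon_i/b)\big]=\eta b^\beta\,\E_k\Big[\1_{\{I_k\ge i\}}\int_{[0,y_i/\rho)}\Phi\,dF_b\Big]\,.
\end{equation}

Let $\psi_0(z)=e^{-|z|}$. Since $|\varphi_{1+c}^{(p)}|\le C\psi_0$ for $p\le4$, and $\partial_v\varphi_v=\varphi_v''/2$,
\[\sup_c\big(|G_k|+|G_k'|+|G_k''|\big)\le CQ_k\,,\qquad Q_k=\1_{\{I_k<\infty\}}\sum_{j=1}^{2q}\psi_0\big((Y_{I_k+j}-Y_{I_k})/b\big)\,.\]
Given $\mathcal F^X$ and the noise up to $I_k=i$, $Q_k$ is a sum of independent $[0,1]$-valued variables with total mean
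\[\bar Q_k=\eta b^\beta\sum_{j=1}^{2q}H\psi_0\big(\chi_i(j/q)-\epsilon_i/b\big)\,.\]
Its conditional $p$-th moment is therefore at most $C(\bar Q_k+\bar Q_k^p)$.

\emph{Case I.} Here $b=\sqrt h$ and $H\psi_0(z)\le C(1+|z|)^\beta$. Hence $\bar Q_k\le CS$, and
\begin{equation}\label{BI}
\int_{[0,y_i/\rho)}\big|H\varphi_{1+c}^{(p)}(z-x)\big|\,F_b(dx)\le CS^2\,,\qquad|z|\le2S,\quad p\le4\,.
\end{equation}
To obtain moments of $S$, we remove the larger jumps. Let $\tilde X$ be $X$ minus the sum of its jumps with marks in $\{\gamma>b\}$, and let $\tilde G_k$ be computed from $\tilde X$. Then $G_k=\tilde G_k$, except on the event $\Omega_k$ that block $k$ contains such a mark. We have $\P(\Omega_k)\le4h\lambda(\gamma>b)\le4\Theta(b)$, and
\[\E[\osc_k(X-\tilde X)]\le4b\,\Theta(b)\,,\qquad\E[\1_{\Omega_k}\osc_k\tilde X]\le Cb\,\Theta(b)\,.\]
For the second bound, split the block at the time of the first such mark. Use the compensation formula for the oscillation before this time, and Doob's inequality, conditionally at this time, for the oscillation after it. Since $\E[Q_k|\mathcal F^X]\le C(1+\osc_kX/b)$, and likewise for $\tilde X$,
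\begin{equation}\label{remove}
\E\Big[\sum_k\sup_c\big(|G_k-\tilde G_k|+|G_k'-\tilde G_k'|\big)\Big]\le CK\Theta(b)=o\big(\sqrt{Kv_n}\big)\,.
\end{equation}
An error of this size affects none of the relations \eqref{slope}, \eqref{value} and \eqref{squares} below, from which the results follow. In Case I we therefore replace $X$ by $\tilde X$. Its drift satisfies $b|a|\le C(b+\Theta(b))$ and its jumps are bounded by $b$. The Burkholder--Davis--Gundy inequalities, see \cite[Section 2.1.5]{JP}, then give $\E_k[S^p]\le C_p$ for all $p$.

\emph{Case II.} We keep all jumps and only use $\E_k[S^2]\le C$. Now $F_b$ has a non-increasing density $f_b(x)\le Cx^{\beta-1}$. The function $f_b\1_{(0,1]}$ is bounded in $L^1$, and $f_b\1_{(1,\infty)}$ is bounded in supremum norm and in total variation. So $H\varphi^{(p)}_{1+c}$ is bounded in $L^1$ and $L^\infty$ for $1\le p\le4$. Splitting the integral at $1$ gives
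\begin{equation}\label{BII}
\sup_{z\in\R}\int_0^\infty\big|H\varphi_{1+c}^{(p)}(z-x)\big|\,F_b(dx)\le C\,,\qquad1\le p\le4\,.
\end{equation}
Moreover, $H\psi_0(z)\le C(1+|z|)^{\beta-1}$. Thus $\bar Q_k\le C\rho^{2+\beta}$, and the Cauchy--Schwarz inequality on $\{x>1\}$ yields
\begin{equation}\label{BIII}
\sup_{z\in\R}\int_0^{y/\rho}H\psi_0(z-x)\,F_b(dx)\le C+C\int_0^{y/\rho}(1+x)^{2\beta-2}dx\le C(1+y)Z(\rho)\,.
\end{equation}

In both cases we conclude, using \eqref{key}, that
\begin{equation}\label{mom}
\E_k[Q_k^2+Q_k^4]\le Cv_n\,,\qquad|\E_k[G_k'(c)]|+|\E_k[G_k''(c)]|\le Cs_n\,.
\end{equation}

\medskip\noindent\textbf{Step 3: The bias.}
Fix $i$ and $j\le q$, and let $t'=(i+j)/n$. On $[t',t'+b^2]$ consider the process
\[\phi_t\big((X_t-Y_i)/b\big)\,,\qquad\phi_t=H\varphi_{1+c_k(1-(t-t')/b^2)}\,.\]
On $\{I_k=i\}$, integrating out $\epsilon_{i+j}$ and $\epsilon_{i+j+q}$ turns the $j$-th summand of $G_k(c_k)$ into $-\eta b^\beta$ times the increment of this process. By It\^o's formula, its drift is
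\[\frac{a_t}b\phi_t'+\frac{\sigma_t^2-c_k}{2b^2}\phi_t''+\int\Big(\phi_t\Big(\cdot+\frac{\delta}{b}\Big)-\phi_t-\frac{\delta}{b}\phi_t'\Big)d\lambda\,,\]
evaluated at $(X_t-X_{i/n})/b-\epsilon_i/b$. The remainder is a martingale, since for fixed $n$ the derivatives of $\phi_t$ are bounded. The modulus of the last integrand is at most
\[\frac{\gamma^2}{b^2}\int_0^1|\phi_t''(\cdot+u\delta/b)|\,du\quad\text{if }\gamma\le b\,,\qquad\frac\gamma b\Big(|\phi_t'|+\int_0^1|\phi_t'(\cdot+u\delta/b)|\,du\Big)\quad\text{if }\gamma>b\,.\]
The second alternative occurs only in Case II. Apply \eqref{key} with \eqref{BI} or \eqref{BII}, integrate over $t$ and sum over the $\ell q$ pairs $(i,j)$. Then $|\E_k[G_k(c_k)]|$ is at most $Cs_n$ times an average over $t\in[t_k,t_{k+1}]$ of
\[\E_k\big[S^2\big(b+|\sigma_t^2-c_k|+\Theta(b)\big)\big]\,,\]
where the factor $S^2$ is absent in Case II. By the Cauchy--Schwarz inequality, \eqref{vola} and \eqref{small},
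\begin{equation}\label{bias}
\big\|\E_k[G_k(c_k)]\big\|_{L^2}\le Cs_n\big(b+h^\alpha+\Theta(b)\big)=o(s_n/R)\,.
\end{equation}

\medskip\noindent\textbf{Step 4: The limits of slope and variance.}
Put $\psi_u=\varphi_{1+c}$ for $0<u\le1$ and $\psi_u=-\varphi_1$ for $1<u\le2$. For a path $\chi$ on $[0,2]$ and $y\in\R$, let
\begin{align*}
\mathcal D_n(c,\chi,y)&=-\frac1{2q}\sum_{j=1}^q\int_{[0,y/\rho)}H\varphi_{1+c}''\big(\chi(j/q)-x\big)\,F_b(dx)\,,\\
\mathcal V_n(c,\chi,y)&=\frac1{q\eta b^\beta Z(\rho)}\int_{[0,y/\rho)}\E\Big[\Big(\sum_{j=1}^{2q}\psi_{j/q}\big(\chi(j/q)-x+\epsilon_j/b\big)\Big)^2\Big]F_b(dx)\,.
\end{align*}
Both vanish for $y\le0$. By \eqref{key}, $-\E_k[G_k'(c)]/s_n$ and $\E_k[G_k(c)^2]/v_n$ are equal to
\begin{equation}\label{avg}
\frac{\bar\eta^2+o(1)}{\ell}\sum_i\E_k\big[\1_{\{I_k\ge i\}}\,\mathcal U_n(c,\chi_i,y_i)\big]\,,
\end{equation}
with $\mathcal U_n=\mathcal D_n$ and $\mathcal U_n=\mathcal V_n$, respectively.

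We first let the arguments converge, the path uniformly, to $(c,\chi,y)$ with $\chi$ continuous and $y>0$. Let $\varpi$ be the weak limit of the measure with mass $1/q$ at each point $j/q$, $1\le j\le2q$. Put $H^*\psi(z)=\int_0^\infty\psi(z+x)\,dx^\beta$. Set $(y^*,\eta^*)=(y,\bar\eta)$ in Case I and $(y^*,\eta^*)=(\infty,0)$ in Case II. We claim that $\mathcal D_n$ tends to
\[\mathcal D=-\frac12\int_{(0,1]}\int_0^{y^*}H^*\varphi_{1+c}''(\chi(u)-x)\,dx^\beta\,\varpi(du)\,.\]
In Case I, and in Case II with $\beta<1/2$, we claim that $\mathcal V_n$ tends to
\[\mathcal V=\frac1{\lim Z(\rho_n)}\int_0^{y^*}\Big[\int H^*(\psi_u^2)(\chi(u)-x)\,\varpi(du)+\eta^*\Big(\int H^*\psi_u(\chi(u)-x)\,\varpi(du)\Big)^2\Big]dx^\beta,\]
and in the remaining case to $\mathcal V=\beta^2y^{2\beta-1}\big(\|\varphi_{1+c}\|_2^2+\|\varphi_1\|_2^2\big)$.

In Case I, this follows from $F_b(x)\to x^\beta$, $F_b(x)\le Cx^\beta$, $q\eta b^\beta\to\bar\eta$ and the convergence of Riemann sums. In Case II, the monotone density theorem gives $f_b(x)\sim\beta x^{\beta-1}$ uniformly on $(0,2y/\rho]$, because $b/\rho\to0$. For bounded $z$, integration by parts on $(1,\infty)$ gives
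\[|H\varphi_{1+c}''(z-x)|\le Ce^{-x}+C\int_{(1,\infty)}e^{-|x-x'|}\,|df_b|(x')\,.\]
For fixed $x_0\ge2$, the range $x>x_0$ hence contributes to $\mathcal D_n$ at most
\[C\big(e^{-x_0/2}+f_b(x_0/2)-f_b(2y/\rho)\big)\,.\]
This vanishes as $n\to\infty$ and then $x_0\to\infty$, both for $\beta<1$ and for $\beta=1$. So $\mathcal D_n\to\mathcal D$. In $\mathcal V_n$, the mixed terms of the square contribute $\mathcal O(\rho^{2+\beta})$ by \eqref{BIII}. For $\beta<1/2$, the diagonal terms are dominated by the integrable function $C(1+x)^{\beta-1}x^{\beta-1}$. For $\beta\ge1/2$, $Z(\rho)\to\infty$, so that bounded $x$ do not contribute. For large $x\le y/\rho$ and large $n$, the ratio of $H(\psi_u^2)(z-x)f_b(x)$ to $\|\psi_u\|_2^2\beta^2(1+x)^{2\beta-2}$ is close to one. Since $\int_0^{y/\rho}(1+x)^{2\beta-2}dx/Z(\rho)\to y^{2\beta-1}$, the claim follows.

Next, let $\xi(s)=(X_{t_k+sh}-X_{t_k})/\sqrt h$ and $\tilde m=(m_k-X_{t_k})/\sqrt h$, and condition on $\mathcal F^X\vee\mathcal G_{t_k}$. The probability of $\{\tilde m>z\}$, and that of $\{I_k\ge i\}$ given $\tilde m=z$, are products over independent noise variables. If $\xi$ converges uniformly to a continuous path $\xi^*$ and $(i-i_k)/\ell\to s$, they converge, locally uniformly in $z$, to
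\begin{equation}\label{surv}
\exp\Big(-\bar\eta\int_0^1(z-\xi^*(u))_+^\beta\,du\Big)\qquad\text{and}\qquad\exp\Big(-\bar\eta\int_1^s(z-\xi^*(u))_+^\beta\,du\Big)\,,
\end{equation}
compare \cite[Proposition 3.2]{BJR}. The first limit is continuous in $z$, so a discontinuity of $\mathcal D$ or $\mathcal V$ at $y=0$ is harmless.

Uniformly in $k$ and $i$, we have $\xi=\sigma_{t_1}B+o_\P(1)$ on $[0,(i-i_k)/\ell]$ and $\chi_i=\sigma_{t_1}B'+o_\P(1)$ on $[0,2]$, in supremum norm. Here $B$ and $B'$ are the rescaled increments of $W$ before and after $i/n$. They are independent Brownian motions, independent of $\mathcal G_{t_k}$. Indeed, the drift contributes $o(1)$, the variation of $\sigma$ contributes $\mathcal O_\P(T^\alpha)$ and the jumps contribute $\mathcal O_\P(\Theta(\sqrt h)^{1/2})$. The approximating paths are tight, so we may insert them in the limits just found. By Step 2, $|\mathcal U_n(c,\chi_i,y_i)|$ is at most $CS^3$ in Case I and $CS$ in Case II, and is thus uniformly integrable. Therefore \eqref{avg} differs from $\bar{\mathcal U}(c,\sigma_{t_1})$ by $o_\P(1)$, uniformly in $k$, where
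\[\bar{\mathcal U}(c,\sigma)=\bar\eta^2\,\E\int_1^2\exp\Big(-\bar\eta\int_1^s(m-\sigma B_u)_+^\beta\,du\Big)\,\mathcal U(c,\sigma B',m-\sigma B_s)\,ds\,.\]
Given $(B,B')$, the variable $m$ has the first survival function in \eqref{surv} with $\xi^*=\sigma B$, and $\mathcal U=0$ for $y\le0$. The functions $\bar{\mathcal D}$ and $\bar{\mathcal V}$ are continuous by dominated convergence. Clearly $\bar{\mathcal V}>0$. Taking the expectation over $B'$ replaces $\varphi_{1+c}$ by $\varphi_{1+c+\sigma^2u}$ in $\mathcal D$, so that $\bar{\mathcal D}>0$ by Lemma \ref{pos}. We define
\begin{equation}\label{V}
V(\sigma)=\bar{\mathcal V}(\sigma^2,\sigma)\big/\bar{\mathcal D}(\sigma^2,\sigma)^2\,.
\end{equation}
By \eqref{mom}, the normalized conditional moments are bounded, and the slope is Lipschitz in $c$. As $c_k-c_1=o_\P(1)$, we obtain, in $L^2$ and uniformly in $k$,
\begin{equation}\label{limits}
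\sup_c\big|s_n^{-1}\E_k[G_k'(c)]+\bar{\mathcal D}(c,\sigma_{t_1})\big|\to0\,,\qquad v_n^{-1}\E_k[G_k(c_k)^2]-\bar{\mathcal V}(c_1,\sigma_{t_1})\to0\,.
\end{equation}

\medskip\noindent\textbf{Step 5: Linearization and stable convergence.}
Bound the supremum of a function of $c$ by its modulus at zero plus the $L^1$-norm of its derivative. By orthogonality of martingale differences and \eqref{mom}, this shows $\sup_c|\sum_k(G_k'-\E_k[G_k'])|=\mathcal O_\P(\sqrt{Kv_n})$. With \eqref{limits},
\begin{equation}\label{slope}
\sup_c\big|(Ks_n)^{-1}G'(c)+\bar{\mathcal D}(c,\sigma_{t_1})\big|=o_\P(1)\,.
\end{equation}
Put $d_1=\bar{\mathcal D}(c_1,\sigma_{t_1})$ and consider $\sum_k(G_k(c_k)-G_k(c_1))$. Its martingale part has variance $\mathcal O(Kv_nT^{2\alpha})$ by \eqref{mom}. By \eqref{limits} and the Cauchy--Schwarz inequality, its compensator is $-Ks_n\big(d_1(\bar\sigma_n^2-c_1)+o_\P(T^\alpha)\big)$. Together with \eqref{window} and \eqref{bias}, this yields
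\begin{equation}\label{value}
\frac{G(c_1)}{\sqrt{Kv_n}}=\sum_kU_k+Rd_1(\bar\sigma_n^2-c_1)+o_\P(1)\,,\qquad U_k=\frac{G_k(c_k)-\E_k[G_k(c_k)]}{\sqrt{Kv_n}}\,.
\end{equation}
In particular, $G(c_1)=\mathcal O_\P(Ks_n/R)$. By \eqref{slope}, with probability tending to one, $G$ is strictly decreasing on $[0,M^2+1]$ and has a zero at distance $\mathcal O_\P(1/R)$ from $c_1$. This zero is $\hat\sigma_\tau^2$, and the mean value theorem gives
\[R(\hat\sigma_\tau^2-\bar\sigma_n^2)=d_1^{-1}\sum_kU_k+o_\P(1)\,.\]

By \eqref{bias}, \eqref{limits} and \eqref{mom},
\[\sum_k\E_k[U_k^2]=\bar{\mathcal V}(c_1,\sigma_{t_1})+o_\P(1)\,,\qquad\sum_k\E_k[U_k^4]\lesssim(Kv_n)^{-1}\lesssim R^{-2}\,.\]
The martingale central limit theorem \cite[Corollary 3.1 and the remarks after it]{HH} shows that $N_n=\bar{\mathcal V}(c_1,\sigma_{t_1})^{-1/2}\sum_kU_k$ is asymptotically standard normal.

Let $\Upsilon\ge0$ be bounded and $\mathcal F^X$-measurable with mean one, and $\Upsilon_t=\E[\Upsilon|\mathcal F^X_t]=\E[\Upsilon|\mathcal G_t]$. The conditional moments of the $U_k$ are the same under the measure $\Upsilon_{t_1}d\P$, so that $\E[\Upsilon_{t_1}e^{\mathrm iuN_n}]\to e^{-u^2/2}$. Also, $\E[\Upsilon e^{\mathrm iuN_n}]=\E[\Upsilon_{t_{K+1}}e^{\mathrm iuN_n}]$. Since $t_1<t_{K+1}<\tau$, both $\Upsilon_{t_1}$ and $\Upsilon_{t_{K+1}}$ tend to $\Upsilon_{\tau-}$ in $L^1$. Hence $N_n$ converges stably to a standard normal variable independent of $\mathcal F^X$. As $\sigma_{t_1}\to\sigma_\tau$ in probability, \eqref{clt} follows. The last assertion follows from $\E|\bar\sigma_n^2-\sigma_\tau^2|\le CT^\alpha$ and \eqref{window}.\qed

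\subsubsection{Proof of Proposition \ref{P2}}
By \eqref{limits} and the fourth moments in \eqref{mom}, $(Kv_n)^{-1}\sum_kG_k(c_k)^2=\bar{\mathcal V}(c_1,\sigma_{t_1})+o_\P(1)$. On $\{\hat\sigma_\tau^2\le M^2+1\}$,
\[\sum_k\big(G_k(\hat\sigma^2_\tau)-G_k(c_k)\big)^2\le C(\hat\sigma_\tau^2-c_1)^2\sum_kQ_k^2+C\sum_k(c_k-c_1)^2Q_k^2=o_\P(Kv_n)\,.\]
Consequently,
\begin{equation}\label{squares}
(Kv_n)^{-1}\sum_kG_k(\hat\sigma_\tau^2)^2=\bar{\mathcal V}(c_1,\sigma_{t_1})+o_\P(1)\,.
\end{equation}
Combine this with \eqref{slope} and the stable convergence in Theorem \ref{T1}.\qed

\subsubsection{Proof of Theorem \ref{T3}(i)}
Take any sequence of models in $\mathcal S(\alpha,r,M)$. The constants above depend on the model only through $\alpha$, $r$ and $M$. Up to \eqref{value}, a fixed model was used only to obtain $R\,\Theta(b)\to0$. Along the sequence we still have $\Theta(b)\le Mb^{2-\bar r}\lesssim1/R$. So \eqref{remove} and \eqref{bias} hold with $\mathcal O$ in place of $o$, \eqref{slope} is unchanged, and \eqref{value} holds with remainder $\mathcal O_\P(1)$. As before, $\hat\sigma_\tau^2-c_1=\mathcal O_\P(w_n)$. Finally, $c_1-\sigma_\tau^2=\mathcal O_\P(w_n)$ by \eqref{window}.\qed

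\subsection{A bound on the Fisher information}
In this subsection, time is measured in units of $h$ and prices in units of $\sqrt h$. Let $L=3\ell$ and consider the random vector
\[\mathsf Y=\mathsf W+\mathsf J+\epsilon\in\R^L\]
with independent summands and density $p$. Here $\mathsf W$ is a centred Gaussian random walk whose independent increments have variances at least $1/\ell$, and $\mathsf J$ is arbitrary. We have $\epsilon_L=0$, while $\epsilon_1,\dots,\epsilon_{L-1}$ are i.i.d.\ with density
\[f(x)=\varrho^\beta x^{\beta-1}e^{-\varrho x}/\Gamma(\beta)\,,\qquad\varrho^\beta\asymp1/\ell\,.\]
With $\nabla_z\phi=\phi(\cdot+z)+\phi(\cdot-z)-2\phi$, let $\mathcal A$ be one of the operators
\begin{equation}\label{op}
\mathcal A\phi=\tfrac12\phi''\quad(\rho=1)\,,\qquad\mathcal A\phi=\tfrac12\phi''+\frac{\nabla_{2\rho}\phi}{24\rho^2}-\frac{2\nabla_\rho\phi}{3\rho^2}\quad(0<\rho\le1)\,.
\end{equation}
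Write $\mathcal A_i$ for $\mathcal A$ acting in the direction $\e_i=(\1_{\{j\ge i\}})_{1\le j\le L}$.

\begin{lem}\label{fisher}
There is a constant $C$, not depending on $\rho$, $\mathsf W$ or $\mathsf J$, such that for all large $\ell$ and all $\vartheta_i\in[0,1/\ell]$,
\[\int_{\R^L}\frac1p\Big(\sum_{i=\ell+1}^{2\ell}\vartheta_i\,\mathcal A_ip\Big)^2\le C\,\mathcal I(\rho)\,.\]
\end{lem}

\begin{proof}
For $u\in\R^L$ we put $u_0=0$. The Cameron--Martin norm of $\mathsf W$ satisfies $\|u\|^2\le\ell\sum_j(u_j-u_{j-1})^2$.

\medskip\noindent\textbf{Step 1: Two decompositions.}
By the beta--gamma identities, $\epsilon_j=\Lambda_jV_j$ with independent factors. Here $V_j$ is Beta$(25,25)$, and $\varrho\Lambda_j$ is the product of independent Beta$(\beta,25-\beta)$ and Gamma$(50)$ variables. Thus $\epsilon_j\le\Lambda_j$, and the density of $\Lambda_j$ is at most $C\ell^{-1}x^{\beta-1}$. Splitting the law of $\mathsf Y$ according to the set $A=\{j<L:\Lambda_j\le1\}$, we write
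\[\sum_i\vartheta_i\mathcal A_ip=\sum_A\phi_A\,.\]
Next, let $f_1=\frac12f\1_{(0,4]}$ and $f_0=f-f_1$. Let $p_A$ be obtained from $p$ by replacing $f$ by $f_1$ in the coordinates in $A$, and by $f_0$ in the others. Then $p=\sum_Ap_A$ and $p_A>0$. By the Cauchy--Schwarz inequality, the integral in the lemma is at most
\begin{equation}\label{CS}
\sum_A\|\phi_A\|_A^2\,,\qquad\text{where }\|\phi\|_A^2=\int\phi^2/p_A\,.
\end{equation}
In Steps 2 and 3 we fix $i$ and $A$, and write $\e=\e_i$ and $N=|A|$.

\medskip\noindent\textbf{Step 2: Integration by parts.}
Define $\Delta=\Delta^-\vee\Delta^+$, where
\[\Delta^-=\frac12\wedge\min_{1\le j<i}\Big(\frac{i-j}\ell+\Lambda_j^2\Big)\,,\qquad\Delta^+=\frac12\wedge\min_{i\le j<L}\Big(\frac{j-i+1}\ell+\Lambda_j^2\Big)\,.\]
These depend only on $A$ and $\Lambda_A=(\Lambda_j)_{j\in A}$. Put
\[u_j=\Big(1-\frac{2(i-j)_+}{\ell\Delta}\Big)_+\ \text{ if }\Delta=\Delta^-\,,\qquad u_j=1\wedge\frac{2(j-i+1)_+}{\ell\Delta}\ \text{ otherwise}\,.\]
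Then $u_0=0$, $u_L=1$ and $\|u\|^2\le2/\Delta$. Wherever $(\e-u)_j\ne0$, we have $\Lambda_j^2\ge\Delta/2$. Therefore
\begin{equation}\label{energy}
\|u\|^2+\sum_{j<L}(\e-u)_j^2\Lambda_j^{-2}\le2\,\Xi/\Delta\,,\qquad\Xi=1+\sum_{j<L}(1\wedge\Lambda_j^{-2})\,.
\end{equation}
Let $\pi$ be the density of $(\mathsf W,\epsilon_1,\dots,\epsilon_{L-1})$ given all $\Lambda_j$, and let $\partial$ be the derivative in the direction $(u,\e-u)$. For $k\le6$, integration by parts shows that $\partial_\e^kp(\cdot|\Lambda)$ is the density of the signed measure $\E[\mathsf S_k\1_{\{\mathsf Y\in\cdot\}}|\Lambda]$, where $\mathsf S_k=\partial^k\pi/\pi$.

The variable $\partial^m\log\pi$ is a sum of independent terms. For $m\le6$, the term from $\epsilon_j$ has conditional $L^{24/m}$-norm at most $C|(\e-u)_j/\Lambda_j|^m$, because $V_j^{-24}$ and $(1-V_j)^{-24}$ are integrable. The term from $\mathsf W$ has norm at most $C\|u\|^m$. For $m=1$ the terms are centred and we use the Marcinkiewicz--Zygmund inequality. For $m\ge2$ we use the triangle inequality. By \eqref{energy}, the norm of the sum is at most $C(\Xi/\Delta)^{m/2}$. Now $\mathsf S_k$ is a linear combination of products of such derivatives with total order $k$. Given $A$ and $\Lambda_A$, $\Xi-N-1$ is a sum of independent $[0,1]$-valued variables with bounded total mean. H\"older's inequality thus gives
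\begin{equation}\label{weight}
\E[\mathsf S_k^4\,|\,A,\Lambda_A]^{1/4}\le C(1+N)^3\Delta^{-k/2}\,.
\end{equation}

Take $k=2$ if $\Delta\le\rho^2$, and $k=6$ otherwise. For the first operator in \eqref{op}, always $k=2$. The second one annihilates polynomials of degree at most five. In either case, Taylor's formula gives
\begin{equation}\label{taylor}
\mathcal A\phi=\int\phi^{(k)}(\cdot-z)\,\mathfrak m_k(dz)\,,
\end{equation}
with a signed measure $\mathfrak m_k$ on $[-2\rho,2\rho]$ of total variation at most $C\rho^{k-2}$.

If $\Delta<1/2$, let $j<i\le j'$ be the minimizers in $\Delta^-$ and $\Delta^+$, and $g=(j'-j)/\ell$. Then
\begin{equation}\label{pair}
j,j'\in A\cap[\ell/2,5\ell/2]\,,\qquad g\le2\Delta\,,\qquad\Lambda_j^2\vee\Lambda_{j'}^2\le\Delta\,,\qquad\Delta\asymp g+\Lambda_j^2+\Lambda_{j'}^2\,.
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison with $p_A$.}
Let $\E'$ be the expectation given $(A,\Lambda_A,\epsilon_A)$. For $|z|\le2\rho$, let $\phi$ be the density of $\E'[|\mathsf S_k|\1_{\{\mathsf Y+z\e\in\cdot\}}]$. To bound $\|\phi\|_A$, we move a random non-negative path $U$ from the Gaussian walk to the noise. This does not change the observations, and it smooths the law of $\epsilon_A$.

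For indices $l\ne l'$ put
\[\bar u_l=\big(1\wedge2l/\ell\wedge2(L-l)/\ell\big)^{1/2}\,,\qquad\mathsf k(l,l')=|(l-l')/\ell|^{-1/2}\vee\bar u_{l'}^{-1}\,.\]
If $\Delta=1/2$, set $j=0$ and $U_0=0$. Otherwise, take $j$ from \eqref{pair}, put $\varsigma=\rho\vee\sqrt\Delta$, and draw $U_j$ from the density
\[(x+\varsigma)^{2\beta-2}/\zeta(\varsigma)\ \text{ on }[0,1]\,,\qquad\zeta(\varsigma)=\int_0^1(x+\varsigma)^{2\beta-2}dx\,.\]
Now move through $A$ away from $j$, in both directions. If $l'$ follows $l$, draw $U_{l'}$ uniformly from an interval in $[0,\bar u_{l'}]$ which has length $1/\mathsf k(l,l')$ and contains $U_l\wedge\bar u_{l'}$. Let $\Pi_{A,j}$ be the product of $\mathsf k(l,l')$ over these steps. Set $U_0=U_L=0$ and interpolate linearly. Under $\E'$, $U$ is independent of all other variables. Neighbouring nodes satisfy $|U_l-U_{l'}|\le3|(l-l')/\ell|^{1/2}$. Hence $0\le U\le1$ and $\|U\|^2\le9(N+1)$.

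Put $u^z_l=(l/\ell-2)_+$ if $z\ge0$, and $u^z_l=1\wedge l/\ell$ if $z<0$. Then $\|u^z\|\le1$, and $d=z(\e-u^z)$ satisfies $0\le d\le2\rho$ and $d_L=0$. We have
\[\mathsf Y+z\e=\mathsf W'+\mathsf J+\epsilon'\,,\qquad\mathsf W'=\mathsf W-U+zu^z\,,\qquad\epsilon'=\epsilon+U+d\,.\]
The map from $(U_A,\mathsf W,\epsilon_{A^c})$ to $(\epsilon_A',\mathsf W',\epsilon'_{A^c})$ is affine and triangular with unit Jacobian. The density of $(\mathsf W',\epsilon')$ with respect to the product measure that defines $p_A$ is therefore
\[\mathcal L=\frac{\pi_U(U_A)}{\prod_{l\in A}f_1(\epsilon'_l)}\cdot\frac{\pi_{\mathsf W}(\mathsf W)}{\pi_{\mathsf W}(\mathsf W')}\cdot\prod_{l\notin A,\,l<L}\frac{f_>(\epsilon_l)}{f_0(\epsilon'_l)}\,.\]
Here $\pi_U$ and $\pi_{\mathsf W}$ are the densities of $U_A$ and $\mathsf W$, and $f_>$ is that of $\epsilon_l$ given $\Lambda_l>1$. For every $\Phi\ge0$,
\[\int\Phi\phi\le\E'[\mathsf S_k^2\mathcal L]^{1/2}\,\E'[\Phi^2(\mathsf Y+z\e)/\mathcal L]^{1/2}\le\E'[\mathsf S_k^2\mathcal L]^{1/2}\Big(\int\Phi^2p_A\Big)^{1/2}.\]
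Thus $\|\phi\|_A^2\le\E'[\mathsf S_k^4]^{1/2}\,\E'[\mathcal L^2]^{1/2}$. We bound the three factors of $\mathcal L$.

For $l\in A$ we have $0<\epsilon'_l\le4$, and so $1/f_1(\epsilon'_l)\le C\ell(\epsilon_l')^{1-\beta}$. If $\Delta=1/2$, the first factor is hence at most $(C\ell)^N\Pi_{A,0}$. If $\Delta<1/2$, then \eqref{pair} shows that $\epsilon'_j$ and $\epsilon'_{j'}$ are at most $C\sqrt N(U_j+\varsigma)$. This cancels the factor $(U_j+\varsigma)^{2\beta-2}$ in $\pi_U$, and the first factor is at most $(C\ell)^N\Pi_{A,j}/\zeta(\varsigma)$.

Given $U$, the remaining ratios are independent. The Gaussian one has second moment $\exp(3\|U-zu^z\|^2)\le C^{N+1}$. For the others, note that $0\le\epsilon_l'-\epsilon_l\le3$. The density of $V_l$ is at most $Cx^{24}$, which gives $f_>\le C/\ell$ on $(0,4]$. So the event $\{\epsilon_l\le4\}$ has probability at most $C/\ell$, and the ratio is bounded on it. For $\epsilon_l>4$ the ratio is at most $(1+C/\ell)(1+3/\epsilon_l)^{1-\beta}e^{3\varrho}$. Since $\varrho\le C/\ell$ and $(1-\beta)\int_4^\infty x^{-1}f(x)\,dx\le C/\ell$, each ratio has second moment at most $1+C/\ell$. Their product thus has a bounded second moment. Altogether,
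\begin{equation}\label{dom}
\|\phi\|_A\le C^{N+1}\ell^{N/2}\,\E'[\mathsf S_k^4]^{1/4}\times\begin{cases}\Pi_{A,0}^{1/2}\,,&\Delta=1/2\,,\\[2pt]\Pi_{A,j}^{1/2}\,\zeta(\varsigma)^{-1/2}\,,&\Delta<1/2\,.\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 4: Summation.}
If $\Delta=1/2$, then $\rho^{k-2}\Delta^{-k/2}\le C\rho^4$. Otherwise we use $\zeta(\varsigma)\ge(\rho/\varsigma)^{2-2\beta}\zeta(\rho)$, which gives
\[\rho^{k-2}\Delta^{-k/2}\zeta(\varsigma)^{-1/2}\le\zeta(\rho)^{-1/2}\rho^{-2}\,\omega(\Delta/\rho^2)\,,\qquad\omega(x)=x^{-1}\wedge x^{-(5+\beta)/2}\,.\]
In polar coordinates,
\begin{align*}
\frac g{\rho^2}\iint_{(0,\infty)^2}\omega\Big(\frac{g+x^2+x'^2}{\rho^2}\Big)\,dx^\beta dx'^\beta&=C\rho^{2\beta}\frac g{\rho^2}\int_0^\infty\omega\Big(\frac g{\rho^2}+x\Big)\,dx^\beta\le C\rho^{2\beta}\Big(1\wedge\frac{\rho^2}g\Big)\,.
\end{align*}
The indices $i\in(j,j']$ have total weight $\sum\vartheta_i\le g$. The sub-probability density of $\Lambda_A$ on the event that defines $A$ is at most $(C/\ell)^N\prod_{l\in A}x_l^{\beta-1}$ on $(0,1]^A$. We apply Minkowski's inequality over $i$, $\Lambda_A$, $z$ and $\epsilon_A$. With \eqref{weight}--\eqref{dom}, and after squaring, we get
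\begin{equation}\label{phiA}
\|\phi_A\|_A^2\le\frac{C^{N+1}}{\ell^N}\Big[\rho^8\,\Pi_{A,0}+\frac{\rho^{4\beta}}{\zeta(\rho)}\sum_{j<j'}\Pi_{A,j}\Big(1\wedge\frac{\rho^4}{g^2}\Big)\Big]\,.
\end{equation}
The sum is over the pairs in $A\cap[\ell/2,5\ell/2]$ with $g\le1$. Powers of $N$ have been absorbed in $C^{N+1}$.

Fix such a pair and $N\ge2$, and sum $\Pi_{A,j}^{3/2}$ over the sets $A\ni j,j'$ of size $N$. The points outside $[j,j']$ are summed out starting from the outermost, using $\ell^{-1}\sum_{l'\ne l}\mathsf k(l,l')^{3/2}\le C$. Between $j$ and $j'$ we have $\mathsf k(l,l')=|(l-l')/\ell|^{-1/2}$, and there
\[\ell^{-1}\sum_{l<l'<l''}\mathsf k(l,l')^{3/2}\,\mathsf k(l',l'')^{3/2}\le C\,\mathsf k(l,l'')^{3/2}\,,\]
where the sum is over $l'$. Hence $\ell^{2-N}\sum_A\Pi_{A,j}^{3/2}\le C^Ng^{-3/4}$. There are at most $L^{N-2}/(N-2)!$ such sets, so H\"older's inequality gives
\[\ell^{2-N}\sum_A\Pi_{A,j}\le C^N\big((N-2)!\big)^{-1/3}g^{-1/2}\,.\]
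In the same way, $\ell^{-N}\sum_{|A|=N}\Pi_{A,0}\le C^N(N!)^{-1/3}$. The sums over $N$ converge. By \eqref{phiA}, the sum in \eqref{CS} is at most
\[C\rho^8+\frac{C\rho^{4\beta}}{\zeta(\rho)}\int_0^\infty g^{-1/2}\Big(1\wedge\frac{\rho^4}{g^2}\Big)dg\le C\rho^8+\frac{C\rho^{1+4\beta}}{\zeta(\rho)}\,.\]
Since $\zeta(\rho)=\rho^{2\beta-1}Z(\rho)$ and $\rho^8\le C\,\mathcal I(\rho)$, the lemma follows.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{T3}}
For a small constant $x_0>0$, put
\[\vartheta(t)=x_0w_n\big(1-|t-\tau|\,w_n^{-1/\alpha}\big)_+\,.\]
Since $\alpha\le1$, we have $|\vartheta(t)-\vartheta(s)|\le|t-s|^\alpha$. We construct two models in $\mathcal S(\alpha,r,M)$ with $X_0=0$. Model $0$ has $\sigma^2=1$ and model $1$ has $\sigma^2=1+\vartheta$. If the laws of the observations have total variation distance at most $1/2$, the usual two-point argument proves (ii) with $x=x_0/2$.

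\medskip\noindent\textbf{The case $q_n\to\infty$.}
Neither model has a drift. In Case I, neither has jumps. In Case II, model $0$ has independent Poisson jumps of sizes $\pm b$, each with intensity $2\vartheta(t)/(3b^2)$. Model $1$ has jumps of sizes $\pm2b$, each with intensity $\vartheta(t)/(24b^2)$. By \eqref{tune}, $\int\gamma^rd\lambda\le Cx_0w_nb^{r-2}\le Cx_0$. So both models belong to the class for small $x_0$.

We pass from model $0$ to model $1$ in three stages. In each stage we change the characteristics on the intervals $(kh,(k+1)h]$ with $k$ in one residue class modulo three. To compare the laws before and after a stage, we reveal $X_{(k-1)h}$ for these $k$, and add observations after time $1$ if necessary. This can only increase the Hellinger distance. As $X$ has independent increments, the data split into independent vectors, one for each interval $((k-1)h,(k+2)h]$. After subtracting the initial value and dividing by $\sqrt h$, each has the form $\mathsf Y$ of Lemma \ref{fisher}.

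For one such vector, interpolate the characteristics linearly, and let $p_s$, $s\in[0,1]$, be the densities. The two rescaled generators differ by $\vartheta\mathcal A$ on the middle third, with $\mathcal A$ from \eqref{op}. Differentiating the characteristic function therefore gives
\[\partial_sp_s=x_0w_n\sum_{i=\ell+1}^{2\ell}\vartheta_i\,\mathcal A_ip_s\qquad\text{with some }\vartheta_i\in[0,1/\ell]\,.\]
By Lemma \ref{fisher},
\[\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\int\frac{(\partial_sp_s)^2}{p_s}\,ds\le Cx_0^2w_n^2\,\mathcal I(\rho)\,.\]
At most $Cw_n^{1/\alpha}/h$ vectors are affected. The squared Hellinger distance is subadditive over independent components. For each stage it is hence at most $Cx_0^2w_n^{2+1/\alpha}\mathcal I(\rho)/h\le Cx_0^2$, by \eqref{tune}. The triangle inequality bounds the total variation distance between the two models by $Cx_0$, which is at most $1/2$ for small $x_0$.

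\medskip\noindent\textbf{The case $q_n=1$.}
Here $w_n=n^{-(2-r)/2}$. Model $1$ is $dX=\sigma\,dW$. We add jumps to model $0$ such that $(X_{i/n})_i$ has exactly the same law in both models.

Consider a cell $((i-1)/n,i/n]$ on which $\vartheta$ has mean $\bar\vartheta\in(0,1/4]$, and let $\psi=\varphi_{1/2+\bar\vartheta}-\varphi_{1/2}$. This function is even, negative on an interval contained in $[-1,1]$, and non-negative outside it. Its negative and positive parts satisfy
\[\psi_-\le\bar\vartheta\,\varphi_{1/2}\,,\qquad\psi_+(x)\le C\bar\vartheta e^{-|x|}\,,\qquad\|\psi_+\|_1=\|\psi_-\|_1\ge\bar\vartheta/C\,.\]
Define
\[P(x)=\frac{\psi_-(x)}{\varphi_{1/2}(x)}\,,\qquad P(x,x')=P(x)\,\frac{\psi_+(x')}{\|\psi_+\|_1}\Big(1+\frac x{x'}\Big)\,.\]
Then $0\le P(x,x')\le Cx_0w_ne^{-|x'-x|}$. By symmetry,
\[\int P(x,x')\,dx'=P(x)\,,\quad\int(x'-x)P(x,x')\,dx'=0\,,\quad\int\varphi_{1/2}(x)P(x,x')\,dx=\psi_+(x')\,.\]
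Let $x/\sqrt n$ be the increment of $W$ over the first half of the cell. During the second half, of which a fraction $u$ has elapsed, let $X$ jump by $(x'-x)/\sqrt n$ with intensity
\[\frac{2n\,P(x,x')}{1-uP(x)}\,dx'\,dt\,,\]
until the first jump has occurred. Given $x$, a jump to $x'$ then has sub-probability density $P(x,x')$. So $x$ plus the rescaled jump has density $\varphi_{1/2}-\psi_-+\psi_+=\varphi_{1/2+\bar\vartheta}$. Adding the Brownian increment over the second half, we see that the increment of $X$ over the cell is $\mathcal N(0,(1+\bar\vartheta)/n)$, independently of the past. This is its law in model $1$.

These jumps are a predictable thinning of a Poisson measure with intensity $Cx_0w_nne^{-|z|}dz\,dt$, where the mark $z$ produces the jump $z/\sqrt n$. The auxiliary thinning marks can be absorbed in $z$ by a Borel isomorphism. With $\gamma=|z|/\sqrt n$, we have $\int\gamma^rd\lambda\le Cx_0w_nn^{1-r/2}=Cx_0$. Since the jumps have mean zero, the drift is $a=-\int\delta\1_{\{|\delta|>1\}}d\lambda$, which tends to zero uniformly. So model $0$ belongs to $\mathcal S(\alpha,r,M)$ for small $x_0$ and large $n$. This completes the proof.\qed

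\end{document}
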